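# A Short Proof of the Near-Global Convergence of DrMMD Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2025) showed that the gradient flow of the (de)-regularized maximum mean discrepancy (DrMMD) decreases the KL divergence to a Poincaré target exponentially fast, up to a barrier term, in both continuous and discrete time. We give a short proof of both statements. It uses the normal equation of the witness function, Green's formula and a change of variables, and needs no Mercer expansion, Wasserstein Hessian or Neumann series. The boundary condition and the universality of the kernel are dropped, the step size condition is relaxed, and the continuous-time barrier is halved. Like the original argument, the proof covers range exponents $0<r\le1$. The original statement allows $r>1$, and we show that its continuous-time bound is false for every such $r$.

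## 1 Introduction

One way to generate samples from a distribution $\pi$ is to move particles along the Wasserstein gradient flow of a divergence to $\pi$. For the maximum mean discrepancy, the velocity can be estimated from data, but the flow may stall (Arbel et al., 2019). For the $\chi^2$-divergence, a Poincaré inequality gives exponential convergence (Chewi et al., 2020), but the velocity involves an unknown density ratio. The DrMMD of Chen et al. (2025) interpolates between the two. Their main result is near-global convergence in KL divergence, for the flow (their Theorem 4.1) and for its adaptive Euler scheme (their Theorem 5.1).

Their proof expands the witness function in a Mercer basis and integrates by parts under a decay condition at infinity. In discrete time, it also differentiates the Mercer series term by term, interpolates each step by a curve of measures, imports the Wasserstein Hessian of the KL divergence, and bounds that Hessian by a Neumann series. *How much of this does the result need?*

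We replace these tools by three observations.

1. The two estimates needed on the witness function follow directly from the linear equation that defines it.
2. An Euler step changes the log-density ratio by an explicit amount. The scalar inequality $-\log(1-a)\le a+a^2$ bounds this amount pointwise, as in Liu's (2017) analysis of Stein variational gradient descent.
3. The regularity assumed on the density ratio already implies Green's formula, and with it an a priori bound on the $\chi^2$-divergence. This removes the boundary condition and settles the capped branch of the adaptive schedule without any dynamics.

Section 2 fixes notation and Section 3 states the estimates on the witness function. Sections 4 and 5 give the convergence results, numbered as in Chen et al. (2025). Sections 6 and 7 discuss earlier work and scope, and Section 8 contains the proofs. The appendices verify a standard entropy identity and give the counterexample for $r>1$.

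## 2 Background

### 2.1 Notations

The target is a probability measure $\pi=e^{-V}dx$ on $\mathbb R^d$ with $V\in C^1$. Norms and inner products without a subscript are those of $L^2(\pi)$. We write $\mathbf H$ for the Hessian, $\|\cdot\|_F$ for the Frobenius norm, and
$$L=\Delta-\nabla V\cdot\nabla .$$
Throughout, $\pi$ satisfies a Poincaré inequality: $\operatorname{Var}_\pi(g)\le C_P\|\nabla g\|^2$ whenever $g,\nabla g\in L^2(\pi)$.

For a probability measure $\mu\ll\pi$, put $\rho=d\mu/d\pi$ and $f=\rho-1$. Since $\log\rho\le f$,
$$\mathrm{KL}(\mu\|\pi)\le\chi^2(\mu\|\pi)=\|f\|^2 .$$
We fix cutoffs $\eta_j(x)=\eta_1(x/j)$, where $\eta_1\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on the unit ball. Thus $\eta_j\to1$ pointwise and $\|\nabla\eta_j\|_\infty\to0$.

### 2.2 Reproducing kernel Hilbert spaces

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. The following is implied by Assumptions 1 and 2 of Chen et al. (2025), with $K_1=K_{1d}$ and $K_2=K_{2d}$.

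**Assumption 1.** *The kernel is continuous, and twice continuously differentiable in the sense of Steinwart and Christmann (2008, Definition 4.35). For all $x$,*
$$k(x,x)\le K,\qquad \sum_i\|\partial_ik(x,\cdot)\|_{\mathcal H}^2\le K_1,\qquad \sum_{i,j}\|\partial_i\partial_jk(x,\cdot)\|_{\mathcal H}^2\le K_2 .$$

Every $g\in\mathcal H$ is then $C^2$, with $|\partial^\alpha g(x)|\le\|g\|_{\mathcal H}\|\partial^\alpha k(x,\cdot)\|_{\mathcal H}$ for $|\alpha|\le2$ (ibid., Corollary 4.36). Hence
$$|\nabla g(x)|^2\le K_1\|g\|_{\mathcal H}^2,\qquad \|\mathbf Hg(x)\|_F^2\le K_2\|g\|_{\mathcal H}^2. \tag{1}$$
Let $\iota:\mathcal H\to L^2(\pi)$ be the inclusion. The integral operator $\mathcal T=\iota\iota^*$ is self-adjoint, with spectrum in $[0,K]$.

### 2.3 Change of variables and integration by parts

Let $S:\mathbb R^d\to\mathbb R^d$ be injective and $C^1$ with $\det\nabla S>0$, and let $\rho^S=d(S_\#\mu)/d\pi$. The change of variables formula gives, for $\mu$-almost every $x$,
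$$\log\rho^S(S(x))-\log\rho(x)=V(S(x))-V(x)-\log\det\nabla S(x). \tag{2}$$
Suppose $\mathrm{KL}(\mu\|\pi)<\infty$. Since $t\log t\ge-1/e$, the left side has a $\mu$-integrable negative part. Its integral is $\mathrm{KL}(S_\#\mu\|\pi)-\mathrm{KL}(\mu\|\pi)$.

For $u$ in the Sobolev space $H^2_{\rm loc}$ and compactly supported $g\in H^1$, integration by parts gives
$$\langle\nabla g,\nabla u\rangle=-\langle g,Lu\rangle. \tag{3}$$
A classical cutoff argument, recalled in Section 8.1, removes the support condition.

**Lemma 2.1 (Green's formula).** *If $u\in H^2_{\rm loc}$ and $u,Lu\in L^2(\pi)$, then $\nabla u\in L^2(\pi)$, and (3) holds whenever $g,\nabla g\in L^2(\pi)$.*

## 3 The DrMMD Witness Function

For $\lambda>0$, the witness function of $\mu$ is
$$h=2(\iota^*\iota+\lambda)^{-1}\int k(x,\cdot)\,d(\mu-\pi)(x).$$
When $f\in L^2(\pi)$, the integral equals $\iota^*f$, so the definition can be written as
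$$\lambda h=\iota^*(2f-h). \tag{4}$$

**Definition 1.** *Let $0<r\le1$. The measure $\mu$ is $r$-regular if $f=\mathcal T^rq$ for some $q\in L^2(\pi)$, $f\in H^2_{\rm loc}$, and $Lf\in L^2(\pi)$.*

**Remark 3.1.** Chen et al. (2025) assume that $f=\mathcal T^rq$, $\|\nabla\log\pi\cdot\nabla f\|\le\mathcal J$ and $\|\Delta f\|\le\mathcal I$. The conditions $V\in C^1$ and $f\in H^2_{\rm loc}$ spell out the differentiability implicit in these expressions. Their hypotheses therefore give $r$-regularity with $\|Lf\|\le\mathcal J+\mathcal I$.

**Proposition 3.1 (Estimates at a fixed measure).** *Under Assumption 1, every $r$-regular $\mu$ satisfies*
$$\lambda\|h\|_{\mathcal H}^2\le\chi^2(\mu\|\pi), \tag{5}$$
$$\chi^2(\mu\|\pi)\le C_P\|\nabla f\|^2\le C_PK^r\|q\|\,\|Lf\|, \tag{6}$$
$$\langle\nabla h,\nabla f\rangle\ge\frac{2}{C_P}\chi^2(\mu\|\pi)-2\lambda^r\|q\|\,\|Lf\|. \tag{7}$$

See Section 8.2 for the proof.

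## 4 Near-Global Convergence of DrMMD Flow

The DrMMD flow is a weakly continuous curve of probability measures that solves
$$\partial_t\mu_t=(1+\lambda)\nabla\cdot(\mu_t\nabla h_t)$$
in the sense of distributions. A subscript on $h$, $\rho$, $f$ or $q$ indicates the measure to which it belongs.

**Theorem 4.1 (Continuous time).** *Let Assumption 1 hold, and let each $\mu_t$ be $r$-regular with $\|Lf_t\|\le M_t$. Put $c=2(1+\lambda)/C_P$. Then, for every $T\ge0$,*
$$\mathrm{KL}(\mu_T\|\pi)\le e^{-cT}\,\mathrm{KL}(\mu_0\|\pi)+2(1+\lambda)\lambda^r\int_0^Te^{-c(T-t)}\|q_t\|M_t\,dt .$$
*If $\|q_t\|\le Q$ and $M_t\le M$, the last term is at most $C_P\lambda^rQM$.*

The proof is given in Section 8.3. Taking $M_t=\mathcal J_t+\mathcal I_t$ yields Theorem 4.1 and Corollary 4.1 of Chen et al. (2025), with half the barrier and without their fifth (boundary) condition.

**Remark 4.1 (The range of $r$).** Chen et al. (2025) state their results for all $r>0$. Their proofs pass through their Lemma B.5, which uses $(\lambda/(t+\lambda))^{1-r}\le1$ for $t>0$ and so requires $r\le1$. Appendix B shows that their Theorem 4.1 and Proposition 5.1 are false for every $r>1$. Their Theorems 5.1 and 5.2 are deduced from that proposition, and we make no claim about those two bounds as printed when $r>1$. For such $r$, all our results apply with exponent $1$, because $\mathcal T^rq=\mathcal T(\mathcal T^{r-1}q)$.

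## 5 Convergence in Discrete Time

In this section, $V\in C^2$ and $\mathbf HV\preceq\beta\mathrm I$. Integrability of $e^{-V}$ forces $\beta>0$. Fix any constant
$$D\ge\tfrac12\beta K_1+K_2 .$$

### 5.1 One step of DrMMD descent

**Proposition 5.1 (Descent lemma).** *Let Assumption 1 hold and let $\mu$ be $r$-regular. Let $S(x)=x-s\nabla h(x)$, where $s>0$ and $s^2K_2\chi^2(\mu\|\pi)/\lambda\le1/4$. Then*
$$\mathrm{KL}(S_\#\mu\|\pi)-\mathrm{KL}(\mu\|\pi)\le-\frac{2s}{C_P}\chi^2(\mu\|\pi)+2s\lambda^r\|q\|\,\|Lf\|+\frac{s^2D}{\lambda}\chi^2(\mu\|\pi).$$

This is proved in Section 8.4.

### 5.2 The adaptive scheme

Write $\mathrm{KL}_n=\mathrm{KL}(\mu_n\|\pi)$ and $\chi_n^2=\chi^2(\mu_n\|\pi)$. Given $\gamma,Q,M>0$, adaptive DrMMD descent is
$$\mu_{n+1}=\big(\mathrm I-\gamma(1+\lambda_n)\nabla h_n\big)_\#\mu_n,\qquad \lambda_n=\Big(\frac{2\gamma D\chi_n^2}{QM}\Big)^{\frac1{r+1}}\wedge1, \tag{8}$$
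where $h_n$ is computed with $\lambda=\lambda_n$. If $\mu_n=\pi$, the iteration stays there.

**Theorem 5.1 (Discrete time).** *Let Assumption 1 hold with $K\le1$. Let $\mu_0,\dots,\mu_N$ be $r$-regular with $\|q_n\|\le Q$ and $\|Lf_n\|\le M$. Suppose that*
$$\gamma\le C_P/2,\qquad (8\gamma Q)^{2r+1}K_2^{\,r}M\le1. \tag{9}$$
*Then*
$$\mathrm{KL}_N\le e^{-2N\gamma/C_P}\,\mathrm{KL}_0+4C_P(\gamma D)^{\frac r{r+1}}Q^{\frac{2r+1}{r+1}}M^{\frac1{r+1}} .$$

**Theorem 5.2 (Variable steps).** *In the setting of Theorem 5.1, replace $\gamma$ at step $n$ by a step size $\gamma_n$ that satisfies (9) and $(\gamma_nD)^rQM\le\chi_n^2/(8C_P)^{r+1}$. Then*
$$\mathrm{KL}_N\le\prod_{n=0}^{N-1}\Big(1-\frac{\gamma_n}{C_P}\Big)\,\mathrm{KL}_0 .$$

Sections 8.5 and 8.6 prove these results.

**Remark 5.1 (Recovering the original statements).** Take $M=\mathcal J+\mathcal I$ and $D=(\beta+\zeta^2)(K_1+K_2)$ with $1<\zeta<2$. The schedule, the conclusions and the extra condition in Theorem 5.2 are then those of Chen et al. (2025), with hypotheses and steps indexed from the initial iterate $n=0$. Their step size condition includes $\gamma\le C_P/2$ and
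$$(8\gamma Q)^{2r+1}K_2^{\,r}M\le\Big(\frac{\zeta-1}{\zeta}\Big)^{2r+2}(\beta+\zeta^2)^{-r},$$
so it implies (9). Their two other restrictions on $\gamma$ and their boundary condition are not needed.

## 6 Related Work

The closest work is Chen et al. (2025), whose analysis also appears in the thesis of Chen (2026, Chapter 4). The convergence statements and the schedule (8) are theirs. So is the idea behind (7), which is to compare $h$ with $2f$ and pair the difference with $Lf$. The use of the Poincaré inequality to dissipate the KL divergence comes from Chewi et al. (2020).

Bounding a step by a change of variables and a log-determinant inequality is the method of Liu (2017, Section 3.2). The Hessian argument of Chen et al. (2025) is closer to that of Korba et al. (2020). The norm and bias estimates in Section 8.2 are standard for Tikhonov regularization, as is their saturation at $r=1$ (Engl et al., 1996). The cutoff method of Lemma 2.1 goes back to Gaffney (1954); see also Bakry et al. (2014, Chapter 3).

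Tian et al. (2026) prove convergence in MMD for a different, gradient-penalized flow. They also avoid a boundary condition, and they restrict their range exponent because of saturation.

## 7 Discussion

In both time regimes, convergence rests on the single inequality (7). Discretization adds only a pointwise error of at most $s^2D\|h\|_{\mathcal H}^2$, which (5) controls. As in the original theorems, regularity of the density ratio along the trajectory is assumed, and we do not derive it from the initial data. We have also not revisited the finite-particle analysis of Chen et al. (2025), which takes Theorem 5.1 as an input.

## 8 Proofs

### 8.1 Proof of Lemma 2.1

The identity $|\nabla(\eta_ju)|^2=\nabla(\eta_j^2u)\cdot\nabla u+u^2|\nabla\eta_j|^2$ and (3) give
$$\|\nabla(\eta_ju)\|^2\le\|u\|\,\|Lu\|+\|\nabla\eta_j\|_\infty^2\|u\|^2 .$$
The right side is bounded in $j$, and $\eta_ju=u$ on the ball of radius $j$. Hence $\nabla u\in L^2(\pi)$. Now apply (3) to $\eta_jg$, and use that $\eta_jg\to g$ and $\nabla(\eta_jg)\to\nabla g$ in $L^2(\pi)$. ∎

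### 8.2 Proof of Proposition 3.1

Pairing (4) with $h$ proves (5):
$$\lambda\|h\|_{\mathcal H}^2=\langle2f-h,h\rangle=\|f\|^2-\|f-h\|^2 .$$

Since $f$ has mean zero, the first inequality in (6) is the Poincaré inequality. The second follows from $\|\nabla f\|^2=-\langle f,Lf\rangle$, given by Lemma 2.1, and $\|f\|\le K^r\|q\|$.

Applying $\iota$ to (4) gives $(\mathcal T+\lambda)(2f-h)=2\lambda f$. As $r\le1$, we have $t^r\lambda^{1-r}\le t+\lambda$ for all $t\ge0$, so
$$\|2f-h\|=2\|\lambda(\mathcal T+\lambda)^{-1}\mathcal T^rq\|\le2\lambda^r\|q\| .$$
Both $h$ and $\nabla h$ are bounded, so Lemma 2.1 applies with $u=f$ and $g=2f-h$. It yields
$$\langle\nabla h,\nabla f\rangle=2\|\nabla f\|^2+\langle2f-h,Lf\rangle\ge\frac2{C_P}\|f\|^2-2\lambda^r\|q\|\,\|Lf\| ,$$
which is (7). ∎

### 8.3 Proof of Theorem 4.1

We may assume that the integral in the statement is finite. The usual entropy identity for a continuity equation (verified in Appendix A) says that $\mathrm{KL}(\mu_t\|\pi)$ is absolutely continuous, with derivative $-(1+\lambda)\langle\nabla h_t,\nabla f_t\rangle$. By (7) and $\mathrm{KL}\le\chi^2$, for almost every $t$,
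$$\frac d{dt}\mathrm{KL}(\mu_t\|\pi)\le-c\,\mathrm{KL}(\mu_t\|\pi)+2(1+\lambda)\lambda^r\|q_t\|M_t .$$
Multiply by $e^{ct}$ and integrate over $[0,T]$. ∎

### 8.4 Proof of Proposition 5.1

By (1) and (5), $s\|\mathbf Hh\|_F\le1/2$ everywhere. Thus $|S(x)-S(y)|\ge|x-y|/2$ and $\det\nabla S>0$, so (2) applies. For $|a|\le1/2$ we have $-\log(1-a)\le a+a^2$. Summing this over the eigenvalues of $s\mathbf Hh(x)$ gives
$$-\log\det\nabla S\le s\Delta h+s^2\|\mathbf Hh\|_F^2 ,$$
while $\mathbf HV\preceq\beta\mathrm I$ gives
$$V\circ S-V\le-s\nabla V\cdot\nabla h+\tfrac12\beta s^2|\nabla h|^2 .$$
Adding these and using (1) and (2), we obtain
$$\log\rho^S\circ S-\log\rho\le sLh+s^2D\|h\|_{\mathcal H}^2\qquad\mu\text{-a.e.} \tag{10}$$

For $\eta\in C_c^1$, formula (3) with $u=h$ and $g=\eta\rho$ reads
$$\int\eta\,Lh\,d\mu=-\langle\eta\nabla h,\nabla f\rangle-\int\nabla\eta\cdot\nabla h\,d\mu. \tag{11}$$
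For $\eta=\eta_j$, this tends to $-\langle\nabla h,\nabla f\rangle$, since $\nabla h$ is bounded and $\nabla f\in L^2(\pi)$. Integrate (10) against $\eta_j\,d\mu$ and apply Fatou's lemma on the left:
$$\mathrm{KL}(S_\#\mu\|\pi)-\mathrm{KL}(\mu\|\pi)\le-s\langle\nabla h,\nabla f\rangle+s^2D\|h\|_{\mathcal H}^2 .$$
Now insert (7) and (5). ∎

### 8.5 Proof of Theorem 5.1

Since $K\le1$, the range condition and (6) give
$$\chi_n^2\le Q^2,\qquad \chi_n^2\le C_PQM. \tag{12}$$

*One step.* Suppose $0<\lambda_n\le1/2$. The cap in (8) is then inactive, and $s=\gamma(1+\lambda_n)$ lies in $[\gamma,3\gamma/2]$. Using $K_2\le D$, (12) and (9),
$$\Big(\frac{s^2K_2\chi_n^2}{\lambda_n}\Big)^{r+1}\le(4\gamma^2K_2\chi_n^2)^{r+1}\frac{QM}{2\gamma D\chi_n^2}\le(2\gamma Q)^{2r+1}K_2^{\,r}M\le4^{-(r+1)} .$$
So Proposition 5.1 applies. By (8), $D\chi_n^2/\lambda_n=QM\lambda_n^r/(2\gamma)$. Since $2s+s^2/(2\gamma)\le5\gamma$, we get
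$$\mathrm{KL}_{n+1}\le\mathrm{KL}_n-\frac{2\gamma}{C_P}\chi_n^2+5\gamma QM\lambda_n^r. \tag{13}$$
This also holds when $\lambda_n=0$, because then $\mu_{n+1}=\mu_n=\pi$.

*Iteration.* Put $\Lambda=(2\gamma DQ/M)^{1/(r+1)}$, so that $\lambda_n\le\Lambda$ by (12). We claim that
$$\mathrm{KL}_N\le e^{-2N\gamma/C_P}\,\mathrm{KL}_0+\tfrac52C_PQM\Lambda^r .$$
If $\Lambda\ge1/2$, then $\Lambda^r\ge1/2$, and the claim follows from $\mathrm{KL}_N\le\chi_N^2\le C_PQM$. If $\Lambda<1/2$, then (13) holds at every step and gives
$$\mathrm{KL}_{n+1}\le(1-2\gamma/C_P)\,\mathrm{KL}_n+5\gamma QM\Lambda^r .$$
The factor $1-2\gamma/C_P$ lies in $[0,1)$, and summing the geometric series proves the claim. Finally, substitute the value of $\Lambda$ and use $\frac52\,2^{r/(r+1)}\le\frac52\sqrt2<4$. ∎

### 8.6 Proof of Theorem 5.2

By (8) and the extra condition on $\gamma_n$,
$$(QM\lambda_n^r)^{r+1}\le QM(2\gamma_nD\chi_n^2)^r\le2^r\Big(\frac{\chi_n^2}{8C_P}\Big)^{r+1} .$$
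As $5\sqrt2<8$, this gives $5QM\lambda_n^r\le\chi_n^2/C_P$. By (12), $\lambda_n\le\lambda_n^r\le1/5$. Hence (13) applies, and
$$\mathrm{KL}_{n+1}\le\mathrm{KL}_n-\frac{\gamma_n}{C_P}\chi_n^2\le\Big(1-\frac{\gamma_n}{C_P}\Big)\mathrm{KL}_n .$$
Iterating completes the proof. ∎

## References

L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

M. Arbel, A. Korba, A. Salim and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

Z. Chen. *MiniMMD: Minimization of MMD for Sampling, Inference and Integration.* PhD thesis, 2026. arXiv:2610.38122.

Z. Chen, A. Mustafi, P. Glaser, A. Korba, A. Gretton and B. K. Sriperumbudur. (De)-regularized maximum mean discrepancy gradient flow. *Journal of Machine Learning Research*, 26, 2025. arXiv:2409.14980.

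S. Chewi, T. Le Gouic, C. Lu, T. Maunu and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.

H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems.* Kluwer, 1996.

M. P. Gaffney. A special Stokes's theorem for complete Riemannian manifolds. *Annals of Mathematics*, 60, 1954.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

A. Korba, A. Salim, M. Arbel, G. Luise and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017. arXiv:1704.07520.

I. Steinwart and A. Christmann. *Support Vector Machines.* Springer, 2008.

C. Tian, B. K. Sriperumbudur, A. Gretton and Z. Chen. Sobolev regularized MMD gradient flow. 2026. arXiv:2605.11884.

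## Appendix A: The Entropy Identity

Chen et al. (2025) take the following identity as their starting point. We check that it needs no further hypotheses.

**Lemma A.1.** *In the setting of Theorem 4.1, suppose $\int_0^T\|q_t\|M_t\,dt<\infty$. Then, for $\tau\le T$,*
$$\mathrm{KL}(\mu_\tau\|\pi)-\mathrm{KL}(\mu_0\|\pi)=-(1+\lambda)\int_0^\tau\langle\nabla h_t,\nabla f_t\rangle\,dt .$$

*Proof.* Since $k$ is bounded and continuous, $t\mapsto h_t$ is bounded and continuous in $\mathcal H$. By (1), the field $v_t=-(1+\lambda)\nabla h_t$ and its Jacobian are bounded and jointly continuous. Its flow maps $X_t$ are therefore $C^1$ diffeomorphisms, with inverses that are uniformly Lipschitz for $t\le T$. For a bounded Lipschitz field, every weakly continuous solution of the continuity equation is $\mu_t=(X_t)_\#\mu_0$ (Ambrosio et al., 2005, Proposition 8.1.8).

Liouville's formula $\partial_t\log\det\nabla X_t=(\nabla\cdot v_t)\circ X_t$ turns (2) into
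$$\log\rho_\tau\circ X_\tau-\log\rho_0=(1+\lambda)\int_0^\tau(Lh_t)\circ X_t\,dt\qquad\mu_0\text{-a.e.}$$
Integrate against $\eta_j\,d\mu_0$. The left side tends to the difference of the two KL divergences, both of which are finite. On the right, exchange the integrals and apply (11) with $\eta=\eta_j\circ X_t^{-1}$. The inner integral tends to $-\langle\nabla h_t,\nabla f_t\rangle$ and is bounded by a constant times $1+\|\nabla f_t\|$. By (6), this is at most $1+(K^r\|q_t\|M_t)^{1/2}$, which is integrable. Dominated convergence finishes the proof. ∎

## Appendix B: A Counterexample for $r>1$

This appendix supports Remark 4.1 and is not used in the proofs above.

**Proposition B.1.** *For every $r>1$ and $0<\lambda\le1$, there are a kernel, a target on $\mathbb R$ and a stationary measure that satisfy the hypotheses of Theorem 4.1 of Chen et al. (2025) and violate its conclusion. The same is true of their Proposition 5.1.*

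*Proof.* All asymptotics are as $\varepsilon\to0$.

*The target.* Let $W=\{|x|\le1\}\cup\{3\le|x|\le4\}$. Let $w$ be a smooth probability density supported in the interior of $W$, with mass $1/2$ on $[-1,1]$. Let $\nu$ be the standard Gaussian density, and put $\pi=(1-\varepsilon)w+\varepsilon\nu$. Then $V''$ is bounded, and $\varepsilon\nu\le\pi\le C\nu$ with $C$ independent of $\varepsilon$. Comparing with the Gaussian Poincaré inequality, as in Holley and Stroock (1987),
$$\operatorname{Var}_\pi(u)\le C\operatorname{Var}_\nu(u)\le C\int|u'|^2\,d\nu\le\frac C\varepsilon\|u'\|^2 .$$
So $C_P=O(1/\varepsilon)$.

*The measure.* Choose smooth functions $\varphi_j$ with values in $[0,1]$, equal to $1$ for $|x|\le j$ and to $0$ for $|x|\ge j+1$. Set
$$a=\frac{\int\varphi_5\,d\pi}{\int\varphi_1\,d\pi},\qquad f=a\varphi_1-\varphi_5,\qquad g=a\varphi_2-\varphi_4,\qquad\mu=(1+f)\pi .$$
Then $\mu$ is a probability measure. It vanishes on $\{2\le|x|\le5\}$, which contains the support of $g'$. Moreover $a\to2$, $\|f\|\to1$ and $\mathrm{KL}(\mu\|\pi)\to\log2$. On $W$ we have $f=g$ and $f'=f''=0$, while off $W$ we have $\pi=\varepsilon\nu$ and $V'(x)=x$. Hence $\|f-g\|$, $\mathcal J=\|V'f'\|$ and $\mathcal I=\|f''\|$ are all $O(\sqrt\varepsilon)$.

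*The kernel.* Let $E=\operatorname{span}\{f,g\}\subset L^2(\pi)$ and $\delta=2\|f-g\|/\|f\|$. Then $0<\delta<1/3$ for small $\varepsilon$. A suitable multiple of a reflection is a symmetric operator $B$ on $E$ with $Bf=(1-\delta)(f-g)$ and operator norm at most $\delta/2$. The operator $R=\delta\mathrm I+B$ satisfies $f-Rf=(1-\delta)g$. It has orthonormal eigenfunctions $e_1,e_2\in C_c^\infty$, with eigenvalues $\kappa_i\in[\delta/2,3\delta/2]$.

Let $Pu=\sum_i\langle u,e_i\rangle e_i$, and define
$$k(x,y)=\lambda\sum_{i=1}^2(\kappa_i^{-1}-1)e_i(x)e_i(y)+(\mathrm I-P)_x(\mathrm I-P)_y\,e^{-(x-y)^2/2},$$
where a subscript indicates the variable acted on. This kernel is positive semi-definite, and it is bounded together with each of its derivatives. Its Hilbert space is the sum of $E$ and the Gaussian one, hence a dense subspace of $C_0(\mathbb R)$. So $k$ is $c_0$-universal.

*The contradiction.* By construction, $\mathcal Te_i=\lambda(\kappa_i^{-1}-1)e_i$, so $\lambda(\mathcal T+\lambda)^{-1}=R$ on $E$. By (4), $h=2(f-Rf)=2(1-\delta)g$. Thus $h'=0$ $\mu$-almost everywhere, and $\mu$ is stationary for both the flow and the Euler step. The boundary condition holds because $f'$ has compact support. Also $f=\mathcal T^rq$ for some $q\in E$ with $\lambda^r\|q\|\le(3\delta)^r\|f\|$. Therefore
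$$b:=2C_P\lambda^r\|q\|(\mathcal J+\mathcal I)=O\big(\varepsilon^{(r-1)/2}\big)\to0 .$$
Their Theorem 4.1 with $T\to\infty$ would give $\mathrm{KL}(\mu\|\pi)\le b$. Their Proposition 5.1, divided by $\gamma$ with $\gamma\to0$, would give $\|f\|^2\le b$. Both inequalities fail for small $\varepsilon$. ∎
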